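# On the Number of Features Saved by Learning the Activation Functions: A Distribution-Free Converse to Barron's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many features a two-layer model can save by learning its activation functions. Bounds for Random Feature models with Learnable Activation Functions (RFLAF) assume that the target is an infinite-width model of bounded norm. We prove that this assumption is necessary, up to a quasi-polynomial loss. Suppose that a bounded $L$-Lipschitz target on the unit ball is uniformly $\epsilon$-close to a network of width $s$, with arbitrary weights and a separate, arbitrary activation in each neuron. Then it is uniformly $(\epsilon+\eta)$-close to a random feature model with one fixed activation, whose norm and width are $\exp(\operatorname{polylog}(sL/\eta))$. The bound does not depend on the dimension, and one model serves every data distribution. For Gaussian data we also characterize the required width by the effective dimension of an explicit kernel. This gives a polynomial-time test for approximability by narrow networks.

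## 1 INTRODUCTION

Random feature (RF) models replace a kernel by finitely many sampled neurons (Rahimi and Recht, 2008), and the number of neurons determines their cost. Leverage weighted sampling brings this number close to the effective dimension of the kernel (Bach, 2017; Li et al., 2021). Ma et al. (2024) made the activation learnable, and Ma et al. (2025) carried the leverage bounds over to that model.

Like the theorem of Barron (1993), these results start from a target that is an average of neurons with bounded coefficients. A narrow network need not come in this form. Its neurons may be enormous and cancel one another, as the terms of a divided difference do. We therefore ask:

*Can learned activations and weights make a target cheap when it is expensive for a fixed activation under every sampling scheme?*

We show that the saving is at most quasi-polynomial. Our contributions are the following.

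- We prove a converse to Barron's theorem in its original, distribution-free setting on the ball. It requires no bound on the weights and no regularity of the activations beyond continuity.
- For Gaussian data, we prove upper and lower bounds on the number of features in terms of one effective dimension. The lower bound covers all weights and activations.
- We give an algorithm that estimates this effective dimension from a number of function values independent of the input dimension. We also show that the same criterion fails in the distribution-free setting.

Section 2 fixes notation, Section 3 states the results, and Section 4 gives the algorithm. Related work is in Appendix A and the proofs are in Appendices B–D.

## 2 PRELIMINARIES

### 2.1 Target Function Class

Write $\mathbb B$ for the Euclidean unit ball of $\mathbb R^d$ and $\gamma=\mathcal N(0,I_d)$. The letters $c,C$ denote positive absolute constants.

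**Assumption 2.1.** The target $f$ is real, $|f|\le1$, and $f$ is $L$-Lipschitz with $L\ge1$. Its domain is $\mathbb B$ in the distribution-free case and $\mathbb R^d$ in the Gaussian case.

### 2.2 Models with Learnable and Fixed Activation Functions

Let
$$\mathcal N_s=\Big\{x\mapsto\sum_{j=1}^s\sigma_j(w_j^\top x):\ w_j\in\mathbb R^d,\ \sigma_j:\mathbb R\to\mathbb R\text{ continuous}\Big\}.$$
Biases and output weights are absorbed in the $\sigma_j$. In the Gaussian case each term is taken in $L^2(\gamma)$. This class contains every width-$s$ RFLAF of Ma et al. (2025), for any grid number and sampling scheme.

We compare it with the fixed activation $\sigma_0(t)=\sin(t+\pi/4)$:
$$\mathcal R_B=\big\{x\mapsto\mathbb E_{w\sim\mu}[\sigma_0(w^\top x)v(w)]:\ \mu\text{ a probability measure},\ |v|\le B\big\}.$$
Drawing $w_1,\dots,w_S$ independently from $\mu$ gives the sampled model $g_S(x)=S^{-1}\sum_m\sigma_0(w_m^\top x)v(w_m)$.

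For a complex measure $\nu$, let $\|\nu\|$ be its total variation and $\hat\nu(x)=\int e^{iw^\top x}d\nu(w)$. A function $F$ is *$(\delta,Q)$-approximable on $\Omega$* if $\sup_\Omega|F-\hat\nu|\le\delta$ for some $\|\nu\|\le Q$. The cost $\|\nu\|$ is submultiplicative under products, and affine substitutions do not increase it. Also $\operatorname{Re}\hat\nu\in\mathcal R_{2\|\nu\|}$, since $\cos(t+\alpha)=c_1\sigma_0(t)+c_2\sigma_0(-t)$ with $c_1^2+c_2^2=1$.

### 2.3 Effective Dimension of a Target

For real $f\in L^2(\gamma)$, let $H_f$ be the integral operator on $L^2(\gamma)$ with kernel $f((x+y)/\sqrt2)$. Define
$$\mathbf K_f=H_f^2,\qquad d_f^\lambda=\operatorname{Tr}[\mathbf K_f(\mathbf K_f+\lambda I)^{-1}].$$
Note that $\operatorname{Tr}(H_fH_g)=\langle f,g\rangle$ and $\lambda d_f^\lambda\le\|f\|_2^2$.

## 3 THEORETICAL RESULTS

### 3.1 Approximation under Every Data Distribution

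Uniform error on $\mathbb B$ is the worst $L^2$ error over all distributions on $\mathbb B$. Our main result concerns this error, and its proof is in Appendix B.1.

**Theorem 3.1.** Under Assumption 2.1, suppose that $\sup_{\mathbb B}|f-\varphi|\le\epsilon$ for some $\varphi\in\mathcal N_s$. For every $\eta\in(0,1]$ there is $g\in\mathcal R_B$ with
$$\sup_{\mathbb B}|f-g|\le\epsilon+\eta,\qquad B=\exp\!\big(C\log^{13}(2sL/\eta)\big).$$
Its sampling distribution is supported on $|w|\le C\sqrt s\,(L/\eta)\log B$.

**Corollary 3.2 (Fixed Activations).** In Theorem 3.1, $S=\exp(C\log^{13}(2sL/\eta))$ sampled features give $\mathbb E\sup_{\mathbb B}|f-g_S|\le\epsilon+2\eta$. There is also a two-layer ReLU network with uniform error at most $\epsilon+3\eta$ whose width and weights obey a bound of the same form.

Thus three quantities agree up to quasi-polynomial losses: the width with learned activations, the width with a fixed activation and bounded weights, and the norm of the best infinite-width approximant. The reason is the following fact about polynomials, proved in Appendix B.2.

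**Theorem 3.3.** Let $F$ be a real polynomial on $\mathbb R^d$ whose partial derivatives of all orders, including $F$, span a space of dimension at most $k$, where $k\ge d$. Let $\eta\in(0,1)$ and $Q=\exp(C\log^{13}(2k/\eta))$.

(a) If $K$ is a symmetric convex body and $|F|\le1$ on $2K$, then $F$ is $(\eta,Q)$-approximable on $K$.

(b) If $|F|\le1$ on $\mathbb B$, then $F$ is $(\eta,Q)$-approximable on $(1-\eta)\mathbb B$.

### 3.2 Approximation under Gaussian Data

Here the required width can be read from the spectrum of $\mathbf K_f$. The proof is in Appendix B.3.

**Theorem 3.4.** Under Assumption 2.1, let $\lambda\in(0,1]$.

(a) Every $\varphi\in\mathcal N_s$ satisfies $\|f-\varphi\|_{L^2(\gamma)}^2\ge\lambda d_f^\lambda-3L\sqrt{\lambda s}$.

(b) For $B=(2/\lambda)^{C\log(2d)}$, some $g\in\mathcal R_B$ satisfies $\|f-g\|_{L^2(\gamma)}^2\le\lambda d_f^\lambda+\lambda$. Sampling $S\ge B^2/\lambda$ features adds at most $\lambda$ to the expected squared error.

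### 3.3 Discussions of the Main Results

**Comparison with previous results.** Table 1 lists the closest statements that we know.

*Table 1: Passing from a narrow two-layer network to a model with bounded coefficients.*

| Result | Activation | Condition on the network | Resulting model |
|---|---|---|---|
| E et al. (2022) | ReLU | bounded path norm | depth two, same norm |
| Shmalo (2026) | piecewise linear | itself Lipschitz | depth two, polynomial weights |
| Vardi and Shamir (2020) | ReLU | none | depth nine, polynomial size |
| Theorem 3.1 | arbitrary, per neuron | none | depth two, quasi-polynomial size |

A direct polynomial expansion gives a bound exponential in a power of $L/\eta$. When $s,L,1/\eta$ are polynomial in $d$, Theorem 3.1 reduces this to $\exp(\operatorname{polylog}d)$.

**Interpretation of the bounds.** Small correlation with all sinusoids gives a lower bound on the norm $B$. Theorem 3.1 converts it into a lower bound on the width for all activations and weights. Part (b) below uses this on a target for which the rank criterion detects no obstruction. Part (a) shows that Theorem 3.3(b) cannot hold with a polynomial bound. Both are proved in Appendix B.4.

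**Proposition 3.5.**

(a) For large $q$, with $k=4^q$ and $\eta=1/(4q)$, the cost in Theorem 3.3(b) cannot be smaller than $k^{c\log\log k}$.

(b) For large $d$, there is a target on $\mathbb B$ satisfying Assumption 2.1 with $L=d$ such that:

- on $|x|,|y|\le1/2$, the kernel $f(x+y)$ is uniformly within $e^{-cd}$ of $\langle u_x,v_y\rangle$, for Hilbert space vectors of norm at most one;
- uniform error $1/4$ by a member of $\mathcal N_s$ requires $s\ge\exp(cd^{1/26})$.

Under every product distribution on $(x,y)$, the kernel in (b) is close to an operator of nuclear norm at most one. The analogue of $\lambda d_f^\lambda$ is therefore at most $\sqrt\lambda+o(1)$ for fixed $\lambda$.

**Limitation of the results.** The exponent 13 is not optimized, and the results do not refine the polynomial rates of Ma et al. (2025). We prove that the sampling distribution exists but do not compute it efficiently. We do not know whether Theorem 3.1 holds with polynomial $B$. By the proof of Proposition 3.5(a), that would imply that the $q\times q$ determinant is not a linear combination of $q^{o(q)}$ powers of linear forms. We know only singly exponential lower bounds for that problem.

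## 4 ALGORITHM

Theorem 3.4 allows a target to be assessed without fitting a network.

**Algorithm 1: Estimating the attainable error**

*Input:* query access to $f$, its Lipschitz bound $L$, a width $s$, and a tolerance $\eta\in(0,1]$.

1. Set $\lambda=\eta^2/(9L^2s)$ and $n=\lceil3600/(\lambda\eta^2)\rceil$.
2. Draw $x_1,\dots,x_n,y_1,\dots,y_n$ independently from $\gamma$.
3. Form $\widehat H_{ij}=n^{-1}f((x_i+y_j)/\sqrt2)$ and $\widehat{\mathbf K}=\widehat H^\top\widehat H$.
4. Return $\widehat E=\lambda\operatorname{Tr}[\widehat{\mathbf K}(\widehat{\mathbf K}+\lambda I)^{-1}]$.

**Theorem 4.1.** Under Assumption 2.1, both of the following hold with probability at least $0.9$. Every member of $\mathcal N_s$ has squared $L^2(\gamma)$ error at least $\widehat E-2\eta$. Some network with activation $\sigma_0$ and width $(2sL/\eta)^{C\log(2d)}$ has squared error at most $\widehat E+2\eta$.

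The proof is in Appendix D.

**Discussion of the time and space complexity.** The algorithm makes $n^2=O(L^4s^2/\eta^8)$ non-adaptive queries. It uses $O(n^2d+n^3)$ arithmetic operations and $O(nd+n^2)$ storage.

## 5 CONCLUSION

For bounded Lipschitz targets on the ball, learning every weight and activation saves at most quasi-polynomially many features over a fixed activation with a well-chosen sampling distribution. Under Gaussian data, the required width is governed by an effective dimension that can be estimated efficiently. The main open question is whether the loss in Theorem 3.1 can be made polynomial.

# Supplementary Materials

## A RELATED WORK

**Inverse Approximation and Large Weights.** The inverse theorem of E et al. (2022) assumes a common bound on the path norms of the approximating networks. Vardi and Shamir (2020) remove large weights from ReLU networks in $L^2$, under mild conditions on the data, by increasing the depth from $k$ to $3k+3$. Shmalo (2026) bounds the coefficients of a Lipschitz piecewise linear network using the fact that distinct kinks cannot cancel. He notes that this mechanism does not extend directly to smooth activations.

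**Width Lower Bounds.** Rank arguments for shallow models appear in Martens et al. (2013), and a Fourier-support argument in Eldan and Shamir (2016). The partial derivative measure is due to Nisan and Wigderson (1996). Theorem 3.4(a) is a rank argument of this kind. Theorems 3.3 and 3.4(b) go in the opposite direction.

**Sources of the Techniques.** The induction in Lemma C.2 follows the mistake trees of Littlestone (1988), with frequency filters in place of labels. Its linearization step is the stability argument for approximately convex functions (Cholewa, 1984). Lemma C.3 is a regularized skeleton decomposition (Goreinov et al., 1997). Lemma C.4 is a Gaussian relative of the product test (Harrow and Montanaro, 2013) and of the swap norm inverse theorem (Bhangale et al., 2024). We use neither result.

## B PROOFS OF THE MAIN THEOREMS

### B.1 Proofs of Theorem 3.1 and Corollary 3.2

We may assume $\epsilon\le1$, since otherwise $g=0$ works.

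*Reduction to a polynomial.* Let $\mathcal W$ be a subspace of dimension $d'=\min(d,s)$ containing the weights, and let $\mathbb S$ be the unit sphere of $\mathcal W\times\mathbb R$. Let $T$ be the averaging operator on $\mathbb S$ with kernel proportional to $(1+\langle p,q\rangle)^t$, where $t=\lceil2sL^2/\eta^2\rceil$. Under this kernel, $|p-q|^2/4$ has law $\mathrm{Beta}(d'/2,t+d'/2)$. Hence $\mathbb E|p-q|\le\eta/L$.

Regard $\varphi$ as the function $(u,r)\mapsto\varphi(u)$ on $\mathbb S$. By the Funk–Hecke formula, $F=T\varphi$ equals $\sum_jP_j(w_j^\top u)$ for polynomials $P_j$ of degree at most $t$. Its derivatives span a space of dimension at most $k=s(t+1)$.

Every $x\in\mathbb B$ equals $u+rv$ with $(u,r)\in\mathbb S$, $v\perp\mathcal W$ and $|v|\le1$. For fixed $v$, the function $(u,r)\mapsto f(u+rv)$ is $L$-Lipschitz on $\mathbb S$ and within $\epsilon$ of $\varphi$. Applying $T$ gives $|f-F|\le\epsilon+\eta$ on $\mathbb B$. In particular $|F|\le3$ there.

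Apply Theorem 3.3(b) in $\mathcal W$ to $F/3$, with accuracy $\theta=\eta/(3L)$. We obtain a measure $\nu$ on $\mathcal W$ such that
$$|f-\hat\nu|\le\epsilon+2\eta\ \text{ on }(1-\theta)\mathbb B,\qquad\|\nu\|\le Q=\exp(C\log^{13}(2sL/\eta)).$$

*Bounding the weights.* Let $Z$ be standard Gaussian in $\mathcal W$. Put $a=\sqrt{2\log(Q/\eta)}$ and $\rho=\theta/(\sqrt s+a)$, so that $\Pr(\rho|Z|>\theta)\le\eta/Q$. When $\rho|Z|\le\theta$ and $x\in\mathbb B$, the point $(1-2\theta)x+\rho Z$ lies in $(1-\theta)\mathbb B$ and within $3\theta$ of $x$. Since $|\hat\nu|\le Q$ everywhere,
$$\big|f(x)-\mathbb E\hat\nu((1-2\theta)x+\rho Z)\big|\le\epsilon+5\eta.$$
The expectation damps frequency $w$ by $e^{-\rho^2|w|^2/2}$, so discarding $|w|>a/\rho$ costs at most $\eta$. Taking real parts and rescaling $\eta$ proves the theorem.

*The corollary.* Let $W$ be the bound on $|w|$. Symmetrization and the contraction inequality give $\mathbb E\sup_{\mathbb B}|g_S-g|\le CB(1+W)/\sqrt S$. For the ReLU statement, fix a sample attaining the expected error bound. Then replace $\sigma_0$ on $[-W,W]$ by its piecewise linear interpolant with mesh $\eta/B$. ∎

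### B.2 Proof of Theorem 3.3

(a) Enlarge $k$ so that it exceeds $1/\eta$ and a suitable absolute constant, and put $\kappa=\log k$. Take $R$ from Lemma C.2 and $m=2^j\in[R,2R)$.

For $y\in K$ we have $y+(R/m)K\subset2K$. Thus $F$ is $(e^{-\kappa^3},e^{C\kappa^6})$-approximable on $y+K/m$. Apply Lemma C.3 successively to the sets $(1-2^{-i})y+2^{-i}K$, $y\in K$, for $i=j-1,\dots,0$.

Since $j=O(\log\kappa)$, the final error is $(3k)^je^{-\kappa^3}\le1/k$. Each step at most doubles $\log(k^2e^{\kappa^3}Q)$, where $Q$ is the current cost. The final cost is therefore $\exp(O(m\kappa^6))=\exp(O(\kappa^{13}))$.

(b) Put $\delta=\eta/(3k)^6$. By six applications of Lemma C.3, it suffices to approximate $F$ within $\delta$ on each ball $\Omega\subset(1-\eta)\mathbb B$ of radius $\rho\le1/64$. Rotate its center to $c_1e_1$ with $c_1\ge0$. Every $x=(x_1,x_\perp)\in\Omega$ satisfies
$$|x_\perp|^2\le\rho^2-(x_1-c_1)^2\le2\rho(1-x_1).$$
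For $a\in[c_1-\rho,c_1+\rho]$ we have $1-a\ge\eta$. Define the cylinder
$$K_a=\{v:\ |v_1|\le(1-a)/8,\ |v_\perp|\le\sqrt{1-a}/4\}.$$
The preceding inequality gives $\Omega\cap\{|x_1-a|\le\eta/8\}\subset ae_1+K_a$.

We also have $ae_1+2K_a\subset\mathbb B$. Indeed, its points satisfy $|x_\perp|^2\le(1-a)/4$. They have $x_1^2\le x_1\le1-3(1-a)/4$ when $x_1\ge0$, and $|x_1|\le1/2$ otherwise.

Part (a) therefore gives an approximant $\hat\nu_a$ on $ae_1+K_a$ with error $\delta$. Take a uniform grid of $O(1/\eta)$ values $a$, including the endpoints, with mesh at most $\eta/8$. Its hat functions $h_a$ form a partition of unity, and each is the Fourier transform of a measure of norm one. Then $\sum_ah_a(x_1)\hat\nu_a(x)$ has error at most $\delta$ on $\Omega$ and has the required cost. ∎

### B.3 Proof of Theorem 3.4

(a) The claim is trivial unless $\lambda s\le1$. Let $P$ be the projection onto Hermite degrees below $m$. It maps each neuron to a polynomial of degree below $m$ in the same linear form, so $H_{P\varphi}$ has rank at most $sm$. Also $\|f-Pf\|^2\le\|\nabla f\|^2/m\le L^2/m$.

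Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\mathbf K_f$. The Eckart–Young theorem gives
$$\|f-\varphi\|^2+\frac{L^2}m\ge\|f-P\varphi\|^2\ge\sum_{i>sm}\lambda_i\ge\lambda(d_f^\lambda-sm).$$
Take $m=\lceil L/\sqrt{\lambda s}\rceil$.

(b) Let $g$ be the projection of $f$ onto the closed convex hull of $\{\pm B\sigma_0(w^\top\cdot)\}$, and put $u=f-g$. The projection inequality gives $\|u\|\le1$ and
$$B\sup_w|\langle u,\sigma_0(w^\top\cdot)\rangle|\le\langle u,g\rangle=\langle u,f\rangle-\|u\|^2\le\tfrac14.$$
Hence $\|u\|^2\le\langle f,u\rangle$ and $\sup_w|\mathbb E[u(x)e^{iw^\top x}]|\le1/B$. For our choice of $B$, Lemma C.5 yields $\operatorname{Tr}(\mathbf K_f\mathbf K_u)\le\lambda^2/2$.

Apply Cauchy–Schwarz to $(\mathbf K_f+\lambda)^{-1/2}H_f$ and $(\mathbf K_f+\lambda)^{1/2}H_u$:
$$\|u\|^4\le\langle f,u\rangle^2\le d_f^\lambda\big(\lambda\|u\|^2+\lambda^2/2\big).$$
It follows that $\|u\|^2\le\lambda d_f^\lambda+\lambda/2$. Approximating $g$ by a finite convex combination proves the first claim. The second follows because the sampled model is unbiased and has pointwise variance at most $B^2/S$. ∎

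### B.4 Proof of Proposition 3.5

(a) Let $F(X)=q^{q/2}\det X$ on $q\times q$ matrices. It is bounded by one on the Frobenius unit ball, and its derivatives are spanned by the $\binom{2q}q\le4^q$ minors. For a uniform signed permutation matrix $P$ and any real matrix $W$, Hadamard's inequality gives
$$\big|\mathbb E[\det P\,e^{i\langle W,P\rangle}]\big|=|\det(\sin W_{ab})|/q!\le q^{q/2}/q!.$$
At $X=(1-\eta)P/\sqrt q$ we have $F(X)\det P\ge3/4$. Error $\eta$ therefore requires $\|\nu\|\ge q!/(2q^{q/2})$.

(b) Draw $\Delta d$ equations $\prod_{i\in e}z_i=b_e$ on $z\in\{\pm1\}^d$, with uniform 4-sets $e$ and uniform signs $b_e$. For a large constant $\Delta$, Hoeffding's inequality and a union bound over a grid of the torus show that, with high probability,
$$\sup_w|\mathbb E_e[b_e\exp(iw^\top\mathbf 1_e)]|\le1/2.$$
By Grigoriev (2001) and Schoenebeck (2008), there is $c_0>0$ for which the following also holds with high probability. Some linear functional $\widetilde{\mathbb E}$ on functions of $z$

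- takes values in $\{0,\pm1\}$ on monomials, with $\widetilde{\mathbb E}1=1$;
- satisfies $\widetilde{\mathbb E}|p|^2\ge0$ whenever $\deg p\le D=\lfloor c_0d\rfloor$;
- maps the product of any $j\le\sqrt d$ left-hand sides to the product of their signs.

Put $\rho=c_0\sqrt d/100$, with $c_0\le1$, and $f(x)=\frac12\operatorname{Re}\widetilde{\mathbb E}e^{i\rho x^\top z}$. Let $p_x$ be the degree-$D$ Taylor truncation of this exponential. For $x\in\mathbb B$, in the $\ell_1$ norm of monomial coefficients, the exponential has norm at most $e^{c_0d/100}$ and the truncation error is at most $e^{-3D}$. Hence
$$f(x+y)=\tfrac12\operatorname{Re}\widetilde{\mathbb E}[p_xp_y]+O(e^{-D}),\qquad\widetilde{\mathbb E}|p_x|^2=1+O(e^{-D}).$$
This gives the inner product representation. Cauchy–Schwarz also gives $|f|\le1$ and $|\partial_if|\le\rho$ on $\mathbb B$, so $L=d$ is valid.

Now draw $j=\lfloor\rho/\pi\rfloor$ independent equations from the system, and set $x=\frac\pi{2\rho}\sum_a\mathbf 1_{e_a}\in\mathbb B$ and $b=\prod_ab_{e_a}$. Then $f(x)=b/2$, whereas $|\mathbb E[bg(x)]|\le B2^{-j}$ for all $g\in\mathcal R_B$. Theorem 3.1 with $\epsilon=1/4$ and $\eta=1/8$ forces $\log^{13}(16sd)\ge c\sqrt d$. ∎

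## C TECHNICAL LEMMAS

### C.1 Bases with Bounded Coefficients

We use Auerbach's observation. A compact set spanning a finite-dimensional space contains a basis in which all of its elements have coordinates of modulus at most one. To see this, maximize the modulus of the determinant and apply Cramer's rule.

**Lemma C.1.** Let $p$ be a homogeneous complex polynomial of degree $a$ with $|p|\le1$ on a symmetric convex body $K\subset\mathbb R^d$. Then $p$ is $(0,(ed)^a)$-approximable on $K$.

*Proof.* Use coordinates from such a basis of $K$, so that $|x_i|\le1$ on $K$. The polarization formula bounds the $d^a$ entries of the symmetric tensor of $p$ by $a^a/a!\le e^a$. Each coordinate has cost at most one, because on $[-1,1]$
$$t=\frac8{\pi^2}\sum_{j\ge0}\frac{(-1)^j}{(2j+1)^2}\sin\frac{(2j+1)\pi t}2.\qquad∎$$

### C.2 Approximation Far from the Boundary

**Lemma C.2.** Let $F,k,K$ be as in Theorem 3.3, with $k$ larger than an absolute constant, and put $\kappa=\log k$. There is $R\le C\kappa^7$, depending only on $k$, such that if $|F|\le1$ on $RK$, then $F$ is $(e^{-\kappa^3},e^{C\kappa^6})$-approximable on $K$.

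The proof splits $F$ by frequency along one direction at a time. The dimension bound rules out a deep binary tree of substantial pieces. At each node, all frequencies outside one narrow band per direction are then handled by induction. The remaining bands are either inconsistent or come from a single frequency vector, about which we use a Taylor expansion.

*Proof.* **Step 0: notation.** Let $V$ be the complex span of the derivatives of $F$. It is translation invariant, and its members have degree below $k$. Let $h_*$ be the least integer with $2^{h_*}>k$. Set
$$\ell=\lceil C_1\kappa\rceil,\qquad\Lambda=k^{4\ell},\qquad n=\lceil C_2\kappa^3\rceil,\qquad\tau=2k\,2^{-n},$$
$$r_h=3n^2(h_*-h),\qquad R=2r_0.$$
We choose $C_1$ first and $C_2$ afterwards. For large $k$ we have $\ell\le n\le k$.

An operator $P$ on $V$ has *type $(A,r)$* if $PG(y)=\int G(y+u)\,d\nu(u)$ for all $G\in V$, for a measure $\nu$ on $rK$ with $\|\nu\|\le A$. Such operators commute. Composition multiplies the values $A$ and adds the radii.

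For $g\in C(K)$ and $G\in V$, define the seminorms
$$\|g\|_Q=\inf_\nu\Big\{\sup_K|g-\hat\nu|+\frac{\|\nu\|}Q\Big\},\qquad\mathcal E(G,r,Q)=\sup_{y\in rK}\|G(y+\cdot)\|_Q.$$
They are non-increasing in $Q$, and $\|g\|_Q\le\sup_K|g|$. We use three immediate properties.

1. If $P$ has type $(A,r')$, then $\mathcal E(PG,r,Q)\le A\,\mathcal E(G,r+r',Q)$.
2. For $\xi\in\mathbb R^d$ and $t\in[0,1]$, $\|e^{i\xi^\top x}g(tx)\|_Q\le\|g\|_Q$.
3. If $|p|\le1$ on $K$ and $p$ is $(0,\Lambda)$-approximable there, then $\|pg\|_{\Lambda Q}\le\|g\|_Q$.

**Step 1: filters.** For $x\in K$, let $D_x$ be the derivative in direction $x$. Bernstein's inequality gives $|p'(0)|\le k\max_{[-1,1]}|p|$ for polynomials of degree below $k$. By Hahn–Banach, $D_x$ has type $(k,1)$.

For $\omega\in\mathbb R$, define
$$b_{x,\omega}G(y)=\frac12\int_{-1}^1e^{-i\omega t}G(y+tx)\,dt,\qquad\psi_{x,\omega}=b_{x,\omega}^{2n}.$$
Both $b_{x,\omega}$ and $(D_x-i\omega)b_{x,\omega}$ have type $(1,1)$, since the latter consists of two boundary terms. Therefore
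$$(D_x-i\omega)^ab_{x,\omega}^m\text{ has type }(1,m)\quad\text{for }0\le a\le m.\tag{1}$$
Expanding $(i\omega)^n=(D_x-(D_x-i\omega))^n$ shows that $\psi_{x,\omega}$ also has type $((2k/|\omega|)^n,3n)$.

Let $\phi$ be the density of a sum of $2n$ independent uniform variables on $[-1,1]$. It is maximal at zero, so $\phi(0)\ge1/(4n)$. As a function of $\omega$, $\psi_{x,\omega}G(y)$ is the Fourier transform of $t\mapsto\phi(t)G(y+tx)$. Inversion at $t=0$ gives
$$I=c_n\int_{-4k}^{4k}\psi_{x,\omega}\,d\omega+T_x,\qquad c_n=\frac1{2\pi\phi(0)}\le n,\tag{2}$$
where the tail $T_x$ has type $(16k2^{-n},3n)$.

**Step 2: there is no deep tree.** Let $\mathcal D_0$ consist of the $G\in V$ with $\sup_{(r_0+1)K}|G|>\tau$. Let $\mathcal D_{h+1}$ consist of those $G$ for which
$$\psi_{x,\omega}G\in\mathcal D_h\quad\text{and}\quad\psi_{x,\omega'}G\in\mathcal D_h$$
for some $x\in K$ and $|\omega-\omega'|\ge4$. We claim that $F\notin\mathcal D_{h_*}$.

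Otherwise we obtain a binary tree of filters with $2^{h_*}\in(k,2k]$ leaves. For a leaf $a$, let $\Psi_a$ be the product of the operators $b_{x,\omega}^n$ along its path. Then $|\Psi_a^2F(y_a)|>\tau$ for some $y_a\in(r_0+1)K$.

For distinct leaves $a,a'$, the product $\Psi_a\Psi_{a'}$ contains a factor $b_{x,\omega}^nb_{x,\omega'}^n$ with $|\omega-\omega'|\ge4$. Take the $n$-th power of
$$i(\omega-\omega')=(D_x-i\omega')-(D_x-i\omega).$$
By (1), that factor has type $(2^{-n},2n)$. Thus the off-diagonal entries of the matrix $(\Psi_a\Psi_{a'}F(y_{a'}))_{a,a'}$ have modulus at most $2^{-n}$. The matrix is strictly diagonally dominant, so the functions $\Psi_aF$ are linearly independent. This contradicts $\dim V\le k$.

**Step 3: the induction.** Put $\delta_h=\Lambda^{2h}\tau$ and $Q_h=2^n\Lambda^{nh}$. We prove the following for $0\le h\le h_*$.

> If $G$ is obtained from $F$ by applying $h_*-h$ filters $\psi_{x,\omega}$, and $G\notin\mathcal D_h$, then $\mathcal E(G,r_h,Q_h)\le\delta_h$.

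Every such $G$ is bounded by one on $(R-2nh_*)K\supset(r_0+n^2)K$. This set contains all points at which $G$ is evaluated below. The case $h=0$ follows from the definition of $\mathcal D_0$.

Assume the claim for $h$, and let $G$ satisfy its hypotheses for $h+1$. For each $x\in K$, choose $\omega(x)\in[-4k,4k]$ with $\psi_{x,\omega(x)}G\in\mathcal D_h$. If there is no such frequency, put $\omega(x)=0$. Since $G\notin\mathcal D_{h+1}$, the induction hypothesis applies to $\psi_{x,\omega}G$ whenever $|\omega|\le4k$ and $|\omega-\omega(x)|\ge4$.

Let $M_x$ be the part of the integral term in (2) with $|\omega-\omega(x)|<4$. It has type $(8n,2n)$, and
$$\mathcal E((I-M_x)G,r_h,Q_h)\le8kn\delta_h+16k2^{-n}\le16k^2\delta_h.\tag{3}$$
We distinguish two cases, according to whether
$$|\omega(\alpha x+\beta y)-\alpha\omega(x)-\beta\omega(y)|\le12\tag{4}$$
holds for all $x,y\in K$ and real $\alpha,\beta$ with $|\alpha|+|\beta|\le1$.

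*Case 1: (4) fails at some $z=\alpha x+\beta y$.* Any frequencies $\omega_1,\omega_2,\omega_3$ occurring in $M_x,M_y,M_z$ satisfy $|\omega_3-\alpha\omega_1-\beta\omega_2|>4$. Take the $n$-th power of
$$i(\omega_3-\alpha\omega_1-\beta\omega_2)=\alpha(D_x-i\omega_1)+\beta(D_y-i\omega_2)-(D_z-i\omega_3).$$
By (1), $M_xM_yM_z$ has type $((8n)^32^{-n},6n)$. Now write
$$I=M_xM_yM_z+(I-M_x)+M_x(I-M_y)+M_xM_y(I-M_z).$$
Together with (3), this gives
$$\mathcal E(G,r_{h+1},Q_h)\le(8n)^32^{-n}+48(8n)^2k^2\delta_h\le\delta_{h+1}.$$

*Case 2: (4) always holds.* We first show that $\omega(\cdot)$ is close to a linear function. Put $j=\lceil\log_2(d+2)\rceil$. By Carathéodory's theorem, each point $(x,t)$ in the convex hull of the graph of $\omega$ is a convex combination of $d+2$ points of the graph. Applying (4) along a binary tree of depth $j$ gives $|t-\omega(x)|\le12j$.

The two vertical translates of the hull by $\pm13j$ are therefore disjoint. A separating hyperplane cannot be vertical, as both sets project onto $K$. Hence $\omega$ is within $13j$ of an affine function. Since (4) gives $|\omega(0)|\le12$, there is $\xi\in\mathbb R^d$ with
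$$|\omega(x)-\xi^\top x|\le a_0:=26j+12\le C\kappa\qquad(x\in K).$$

Put $E_x=D_x-i\xi^\top x$, which has type $(6k,1)$. By (1), $E_x^\ell M_x$ has type $(8n(a_0+5)^\ell,2n)$. Choose $C_1$ so that
$$8k^2(a_0+5)^\ell/\ell!\le1/2.\tag{5}$$

A constant-coefficient operator on $V$ is determined by its value at $F$. The operators $E_x^\ell$, $x\in K$, thus span a space of dimension at most $k$. Auerbach's observation gives at most $k$ points $x_m\in K$ with
$$E_x^\ell=\sum_mp_m(x)E_{x_m}^\ell\ \text{ on }V,\qquad|p_m|\le1\text{ on }K.$$
The $p_m$ are homogeneous polynomials of degree $\ell$. By Lemma C.1 they are $(0,\Lambda)$-approximable on $K$.

Taylor's formula for $t\mapsto e^{-it\xi^\top x}G(y+tx)$ now reads
$$\begin{aligned}G(y+x)={}&e^{i\xi^\top x}\sum_{a<\ell}\frac{E_x^aG(y)}{a!}\\&+\sum_mp_m(x)\int_0^1\frac{(1-t)^{\ell-1}}{(\ell-1)!}e^{i(1-t)\xi^\top x}(E_{x_m}^\ell G)(y+tx)\,dt.\end{aligned}$$
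The function $x\mapsto E_x^aG(y)$ is a homogeneous polynomial bounded by $(6k)^a$ on $K$. So the first line has cost at most $\sum_{a<\ell}(6ek^2)^a\le\Lambda$.

In the second line, split $G=M_{x_m}G+(I-M_{x_m})G$. Properties 1–3, together with (3) and (5), give the following for $Q\ge Q_h$ and $r+2n\le r_h$:
$$\begin{aligned}\mathcal E(G,r,\Lambda Q)&\le Q^{-1}+\tfrac12\mathcal E(G,r+2n,Q)+16k^3(6k)^\ell\delta_h\\&\le\tfrac12\mathcal E(G,r+2n,Q)+\Lambda\delta_h.\end{aligned}$$
Iterate $n$ times, starting at $r=r_{h+1}$, and bound the last $\mathcal E$ by one. This yields
$$\mathcal E(G,r_{h+1},Q_{h+1})\le2^{-n}+2\Lambda\delta_h\le\delta_{h+1},$$
which completes the induction.

**Step 4: conclusion.** By Step 2, the claim applies to $F$ with $h=h_*$. Thus $\|F\|_{Q_{h_*}}\le2k\Lambda^{2h_*}2^{-n}$. Since $h_*\log\Lambda=O(\kappa^3)$, a large $C_2$ makes this smaller than $e^{-\kappa^3}$. Finally $\log Q_{h_*}=O(\kappa^6)$ and $R=O(\kappa^7)$. ∎

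### C.3 Doubling the Domain

**Lemma C.3.** Let $F,k$ be as in Theorem 3.3 and let $\Omega$ be compact and convex. If $F$ is $(\delta,Q)$-approximable on $(y+\Omega)/2$ for every $y\in\Omega$, then it is $(3k\delta,k^2Q^2/\delta)$-approximable on $\Omega$.

*Proof.* The real symmetric kernel $H(x,y)=F((x+y)/2)$ has rank at most $k$. Choose at most $k$ points $x_i\in\Omega$ such that $H(x,\cdot)=\sum_ip_i(x)H(x_i,\cdot)$ with $|p_i|\le1$ on $\Omega$. Put $W=(H(x_i,x_j))$ and $u(x)=(H(x,x_j))_j$. Then $u=Wp$ and $F=p^\top Wp$.

By hypothesis, each $u_j$ has an approximant $u_j+e_j$ of cost at most $Q$ with $|e_j|\le\delta$. Set $Z=W(W^2+\delta^2I)^{-1}$. Then $\|Z\|\le1/(2\delta)$, $\|ZW\|\le1$ and $\|WZW-W\|\le\delta/2$. Consequently
$$|(u+e)^\top Z(u+e)-F|=|p^\top(WZW-W)p+2e^\top ZWp+e^\top Ze|\le3k\delta.$$
The approximant $(u+e)^\top Z(u+e)$ has cost at most $k^2Q^2/\delta$. ∎

### C.4 An Inverse Theorem in Gaussian Space

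We recall standard facts (Folland, 1989; Janson, 1997). The Fock space consists of the entire functions on $\mathbb C^d$ that are square integrable for $d\gamma_{\mathbb C}=\pi^{-d}e^{-|z|^2}dz$. It has orthonormal basis $z^\alpha/\sqrt{\alpha!}$. The Bargmann transform
$$f\mapsto F(z)=\mathbb E[f(x)e^{z^\top x-z^\top z/2}]$$
is unitary from $L^2(\gamma)$ onto this space.

For functions of several vector variables and a real contraction $T$ acting on the list of variables, put $\Gamma(T)\Phi(z)=\Phi(T^\top z)$. This is a contraction. With $\nabla_r=\sum_ar_a\nabla_{z_a}$, we have
$$\Gamma(ST)=\Gamma(S)\Gamma(T),\qquad\Gamma(T)^*=\Gamma(T^\top),\qquad\nabla_r\Gamma(T)=\Gamma(T)\nabla_{T^\top r}.$$
Let $N=\nabla^*\nabla$ be the degree operator. The map $U_\zeta F(z)=F(z+\bar\zeta)e^{-\zeta^\top z-|\zeta|^2/2}$ is unitary and satisfies $\nabla U_\zeta=U_\zeta(\nabla-\zeta)$. Define
$$W_F(\zeta)=\langle U_\zeta F,2^{-N}U_\zeta F\rangle\le\|F\|^2.$$
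Let $P$ be the $2\times2$ matrix with all entries $1/2$.

**Lemma C.4.** If $\|F\|,\|G\|\le1$ and $\delta=\langle G\otimes F,\Gamma(P)(G\otimes F)\rangle$, then $\sup_\zeta W_F(\zeta)W_G(\zeta)\ge\delta^C$.

*Proof.* By homogeneity and continuity, we may take $F,G$ to be polynomials of norm one. Let $\Phi=G(z_0)F(z_1)F(z_2)F(z_3)$.

*Matrices.* Define $J$ by
$$J^\top(z_0,z_1,u,v,y)=(z_0,\ z_1,\ u/\sqrt2+y/2,\ v/\sqrt2+y/2).$$
Put $e=(\sqrt2,\sqrt2,1)/\sqrt5$ and $S=(I_3+ee^\top)/2$. Let $\tilde J=(S^{1/2}\oplus I_2)J$ and $T=\tilde J^\top\tilde J$.

The matrix $J^\top J$ has eigenvalues $1,1,1,1/2$, so $I/4\preceq T\preceq I$. The equality $x^\top Tx=|x|^2$ holds exactly when $x_2=x_3$ and $(x_0,x_1,x_2/\sqrt2)$ is parallel to $e$, that is, when $x$ is a multiple of $\mathbf 1$. Let $t_1,t_2,t_3\perp\mathbf 1$ be the other orthonormal eigenvectors, with eigenvalues $\theta_j\in[1/4,1)$.

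Let $N_j$ be the degree in the variable along $t_j$. Regard the $N_j$ as random variables, distributed according to the squared orthonormal coefficients of $\Phi$. Put
$$N_\perp=\sum_jN_j,\qquad w=\prod_j\theta_j^{N_j},\qquad Z=\mathbb Ew=\|\Gamma(\tilde J)\Phi\|^2.$$

*A lower bound on $Z$.* Let $P_a$ average coordinates $0$ and $a$. Let $M\succeq0$ be the operator with $\langle H,MH\rangle=\langle H\otimes F,\Gamma(P)(H\otimes F)\rangle$. In the product $P_1P_2P_3$ each copy of $F$ is acted on once, so
$$\langle\Phi,\Gamma(P_1P_2P_3)\Phi\rangle=\langle G,M^3G\rangle\ge\delta^3.$$
The $P_a$ are orthogonal projections whose ranges meet in $\mathbb R\mathbf 1$. Their product thus has norm below one on $\mathbf 1^\perp$. Fix an absolute $\theta<1$ that bounds this norm and all $\theta_j$.

Let $A$ fix $\mathbf 1$ and multiply $\mathbf 1^\perp$ by $\sqrt\theta$. Then $P_1P_2P_3=AA'A$ for a contraction $A'$, so $\mathbb E\theta^{N_\perp}=\|\Gamma(A)\Phi\|^2\ge\delta^3$. Jensen's inequality gives $Z\ge\mathbb E4^{-N_\perp}\ge\delta^C$.

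*Choosing a center.* Put $F_y(u)=F(u/\sqrt2+y/2)$ and $\Xi_y=\Gamma(S^{1/2})(G\otimes F\otimes F_y)$. Then $\Gamma(\tilde J)\Phi=\Xi_y(z_0,z_1,u)F_y(v)$, and
$$Z=\int\|\Xi_y\|^2\|F_y\|^2d\gamma_{\mathbb C}(y),\qquad\int\|F_y\|^4d\gamma_{\mathbb C}(y)=\|\Gamma(J)\Phi\|^2\le1.$$
Choose $m_y\in\mathbb C^d$ so that every component of $(\nabla-m_y)F_y$ is orthogonal to $F_y$. With $r=(e,-\sqrt5,0)$, this orthogonality gives
$$Y:=\int\|(\nabla_e-\sqrt5m_y)\Xi_y\|^2\|F_y\|^2d\gamma_{\mathbb C}(y)\le\|\nabla_r\Gamma(\tilde J)\Phi\|^2.$$
The vector $\tilde J^\top r=(2,2,1,-5)/\sqrt{10}$ is orthogonal to $\mathbf 1$. Expanding it in the $t_j$ yields
$$Y\le C\sum_j\|\Gamma(T^{1/2})\nabla_{t_j}\Phi\|^2=C\sum_j\theta_j^{-1}\mathbb E[N_jw]\le C\,\mathbb E\Big[w\log\frac1w\Big]\le CZ\log\frac1Z.$$
The last two steps use $w\le\theta^{N_\perp}$ and concavity.

Take $\zeta=\sqrt2m_y$. The displacement $(\zeta,\zeta,m_y)$ acts only on the variable along $e$, and shifts it by $\sqrt5m_y$. In the two orthogonal variables, $2^{-N}$ acts as $\Gamma(S)$. Hence, with $N_y=(\nabla_e-\sqrt5m_y)^*(\nabla_e-\sqrt5m_y)$,
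$$W_G(\zeta)W_F(\zeta)W_{F_y}(m_y)=\langle\Xi_y,2^{-N_y}\Xi_y\rangle.$$
Bound $W_{F_y}$ by $\|F_y\|^2$, multiply by $\|F_y\|^2$, and integrate. Jensen's inequality gives
$$\sup_\zeta W_F(\zeta)W_G(\zeta)\ge Z\,2^{-Y/Z}\ge Z^C\ge\delta^{C'}.\qquad∎$$

**Lemma C.5.** Let $f,g$ be real, with $|f|\le1$ and $\|g\|_{L^2(\gamma)}\le1$. If $\operatorname{Tr}(\mathbf K_f\mathbf K_g)\ge\delta>0$, then
$$\beta:=\sup_w|\mathbb E[g(x)e^{iw^\top x}]|\ge(\delta/2)^{C\log(2d)}.$$

*Proof.* The trace is the inner product of $g((x+y)/\sqrt2)f((x'+y')/\sqrt2)$ with its image under the swap of $x$ and $x'$. The compression of this swap to the two sum variables is $P$. So the trace is the quantity in Lemma C.4, for the Bargmann transforms $F,G$. Choose $\zeta$ with $W_F(\zeta),W_G(\zeta)\ge\tau:=\delta^C/2$, and put $a=\operatorname{Re}\zeta$.

Up to a phase, $U_\zeta F$ is the transform of $\tilde f(x)=f(x+2a)e^{-\zeta^\top x-|a|^2}$. Gaussian hypercontractivity from $L^{3/2}$ to $L^2$ gives
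$$\tau\le W_F(\zeta)\le\|\tilde f\|_{3/2}^2\le e^{-|a|^2/2}.$$

The entire function $\mathbb E[g(x)e^{z^\top x}]$ is bounded by $e^{|\operatorname{Re}z|^2}$, and by $\beta$ when $\operatorname{Re}z=0$. The three-lines theorem, applied between real parts $0$ and $2\operatorname{Re}z$, bounds it by $\sqrt\beta\,e^{2|\operatorname{Re}z|^2}$. Equivalently,
$$|G(z)|^2e^{-|z|^2}\le\beta e^{2|\operatorname{Re}z|^2}.$$

Put $\ell=\lceil\log_2(2/\tau)\rceil$. For $|z|^2\le\ell$ we obtain $|U_\zeta G(z)|^2\le\beta e^{5\ell+4|a|^2}$. Cauchy's estimate on the torus $|z_i|^2=\alpha_i$ gives the same bound for each squared orthonormal coefficient with $|\alpha|\le\ell$. There are at most $(d+1)^\ell$ such coefficients, so
$$\tau\le W_G(\zeta)\le2^{-\ell}+(d+1)^\ell e^{5\ell}\tau^{-8}\beta.$$
Rearranging proves the claim. ∎

## D PROOF OF THE GUARANTEE OF THE ALGORITHM

Let $h_y(x)=f((x+y)/\sqrt2)$. The operator $\mathbf K'=n^{-1}\sum_jh_{y_j}\otimes h_{y_j}$ is an average of independent operators with mean $\mathbf K_f$ and Hilbert–Schmidt norm at most one. Its expected distance from $\mathbf K_f$ in that norm is therefore at most $n^{-1/2}$.

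The nonzero spectrum of $\mathbf K'$ is that of the matrix $(\langle h_{y_j},h_{y_l}\rangle/n)_{j,l}$. Conditionally on the $y_j$, the same argument puts $\widehat{\mathbf K}$ within expected distance $n^{-1/2}$ of this matrix. By the Hoffman–Wielandt inequality, the ordered eigenvalue sequences of $\mathbf K_f$ and $\widehat{\mathbf K}$ have expected $\ell_2$ distance at most $2/\sqrt n$.

Write
$$\lambda d_f^\lambda=\operatorname{Tr}\mathbf K_f-\sum_i\chi(\lambda_i)^2,\qquad\chi(t)=\frac t{\sqrt{t+\lambda}},$$
and likewise for $\widehat E$. The function $\chi$ is $\lambda^{-1/2}$-Lipschitz, and both sums are at most one. Their expected absolute difference is thus at most $4/\sqrt{n\lambda}$. The empirical trace is unbiased with variance at most $2/n$, since entries sharing no index are independent. Hence
$$\mathbb E|\widehat E-\lambda d_f^\lambda|\le6/\sqrt{n\lambda}\le\eta/10.$$
By Markov's inequality, the error is at most $\eta$ with probability at least $0.9$. Since $3L\sqrt{\lambda s}=\eta$ and $2\lambda\le\eta$, Theorem 4.1 follows from Theorem 3.4. ∎
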